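# Limits of the robust Kruskal rank in tensor decomposition, blind deconvolution and Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many components can be tolerated in three problems that Chen and Rademacher solve under a robust Kruskal rank assumption. Our first result is an example: a symmetric order-3 tensor with two distant decompositions, each with at most $(3/2+\gamma)r$ components, any $r$ of which have condition number polynomial in $r$. Thus Kruskal's bound stays asymptotically sharp in the regime where its robust version gives polynomial guarantees. The components come from a Riemann surface glued along an expander. Our second result uses the example to determine the sample complexity of Gaussian mixtures with an unknown common covariance and $n$ means of robust Kruskal rank $r$. If $4r\le n\le r^{2-\gamma}$ and all conditioning parameters are bounded by $\tau\ge r^{C}$, it is $\tau^{\Theta(\min\{n/r,\ \log\tau/\log r\})}$. We also locate the point at which blind deconvolution stops being identifiable.

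## 1 Introduction

In the *order-3 tensor decomposition problem* one is given $T=\sum_{i=1}^n a_i^{\otimes3}$ and asked for the vectors $a_i\in\mathbb R^d$. In *blind deconvolution* one is given samples of
$$X=Z+\eta, \tag{1.1}$$
where $Z$ equals $\mu_i$ with probability $w_i$ and the noise $\eta$ is independent of $Z$ with an unknown law. The task is to find the $\mu_i$ and $w_i$. When $\eta\sim\mathcal N(0,\Sigma)$ with $\Sigma$ unknown, this is *parameter estimation for a Gaussian mixture model* (GMM) with a common covariance.

Chen and Rademacher [CR22] treat all three problems through the *robust Kruskal rank*, the largest $r$ such that any $r$ components have least singular value at least $1/\tau$. They decompose noisy tensors with $n=r+k$ components for $k\le(r-2)/2$. They use this to solve the other two problems for $n=d=r+1$, with sample size polynomial in $\tau$ and the other conditioning parameters.

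We ask how much larger $n$ can be. Classical examples on the moment curve show that uniqueness can fail when $k$ passes $r/2$. However, the guarantees above are polynomial in the dimension only when $\tau$ is, and the classical examples are exponentially ill-conditioned. They leave open that well-conditioned instances behave much better.

### 1.1 Our results

Fix $\gamma\in(0,1)$.

**Overcomplete tensor decomposition.** The range $k\le(r-2)/2$ cannot be extended to $k\le(1/2+\gamma)r$, even with exact input, unlimited time and $\tau=r^{O(1/\gamma)}$ (Corollary 3.2). In our example the components have constant length, and the two decompositions are a constant distance apart. The construction works for moments of every order (Theorem 3.1).

**Blind deconvolution.** In [CR22] the noise has vanishing first and third moments and the atoms of $Z$ are affinely independent. For this noise class we show that affine independence is necessary (Proposition 4.1). For centrally symmetric noise, Kruskal rank 4 identifies any number of atoms and Kruskal rank 3 does not (Proposition 4.2). Beyond that point the obstacle is the sample size.

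**GMM.** Let $\tau$ bound all the conditioning parameters, and let $4r\le n\le r^{2-\gamma}$. We show that the sample complexity is
$$\tau^{\Theta(m)},\qquad m=\min\Big\{\frac nr,\ \frac{\log\tau}{\log r}\Big\} \tag{1.2}$$
(Theorem 5.1). So a bound polynomial in $\tau$, as in [CR22], is possible exactly when $m$ stays bounded. For example, if $\tau=r^t$ and $n\ge tr$, then $r^{\Theta(t^2)}$ samples are necessary and sufficient, whether $n$ is $tr$ or $r^{1.99}$. The theorem allows $n=d$, so it also describes what happens when the Kruskal rank assumption of [CR22] is weakened and their number of components is kept.

The lower bound holds even if the covariance and the weights are known. The upper bound is statistical: we do not claim that the estimator is efficient, and we prove it only for Gaussian noise.

### 1.2 Related work

Kruskal's theorem [Kru77] gives uniqueness for $2n+2\le3r$, and Bhaskara, Charikar and Vijayaraghavan [BCV14] made it robust. Sivan [Siv26] recently gave a polynomial time algorithm for exact input in this whole range. Efficient algorithms for generic components reach $n=4d/3$ [Koi25] and $n=(2-\gamma)d$ [KMW25]. Derksen [Der13] proved that Kruskal's inequality is sharp, with no control on conditioning. The natural symmetric examples contain contiguous blocks of a Fourier matrix, which are exponentially ill-conditioned [Bar22]. Rademacher and Shu [RS20] showed that even Gaussian matrices need exponential $\tau$ when $r=d$ and $n\ge(1+\gamma)d$. Our example has $r$ slightly below $d$.

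For GMMs, [BCV14] proves polynomial identifiability for spherical components of known variance when $n=O(r)$. Polynomially many components can be handled when the means are randomly perturbed [BCMV14, ABG+14], because tensor powers of perturbed vectors are well-conditioned. Our Lemma 5.2 shows that the robust Kruskal rank alone has this effect. The exponential lower bounds of [MV10, ABG+14] place the means in low dimension, so their Kruskal rank is small. Among recent works, [Bui26] finds sharp rates for an unknown common covariance and a fixed number of components, and [CV26] studies low-degree computational bounds for clustering with more groups than dimensions. We do not know of an earlier bound with the term $\log\tau/\log r$, in either direction.

Our proofs borrow several ideas.

- The example is a real algebraic geometry code. Such codes are used over finite fields for their behavior under products [CC06].
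- Passing a spectral gap from a graph to a cover goes back to Brooks [Bro86], and deriving exponential integrability from it to Gromov and Milman [GM83].
- Interpolation by Hörmander's estimate with singular weights follows [BO95].
- Turning matched moments into a lower bound is standard [WY20], and so is finding a variance from positivity [Lin89]. Lemma 5.2 uses ridge leverage scores [AM15].

## 2 Notation and preliminaries

We write $[n]=\{1,\dots,n\}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A random vector is *centered* if its mean is zero. We write $X\sim X'$ for equality in law.

**Kruskal rank.** We write $\operatorname{K-rank}(A)\ge r$ if $A$ has at least $r$ columns and any $r$ of them are linearly independent. We write $\operatorname{K-rank}_\tau(A)\ge r$ if, in addition, any $r$ columns have least singular value at least $1/\tau$. The rows of a pseudoinverse give the following.

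**Fact 2.1** (Dual vectors). *If $\operatorname{K-rank}_\tau([a_1,\dots,a_n])\ge r$ and $|J|\le r$, there are vectors $y_i$, $i\in J$, with $\|y_i\|\le\tau$ and $\langle y_i,a_j\rangle=\delta_{ij}$ for $i,j\in J$.*

**Polynomials.** For $p(x)=\sum_j\langle P_j,x^{\otimes j}\rangle$ with symmetric tensors $P_j$, let $\|p\|=\sum_j\|P_j\|_F$. Then $\|pp'\|\le\|p\|\|p'\|$. On the unit ball, $|p|\le\|p\|$ and $\|\nabla p\|\le\deg(p)\|p\|$.

**Gaussian smoothing.** For a symmetric matrix $\Theta$, not necessarily positive semidefinite, define an operator on polynomials by
$$H_\Theta=\exp\Big(\tfrac12\sum_{i,j}\Theta_{ij}\partial_i\partial_j\Big).$$
We have $H_\Theta H_{\Theta'}=H_{\Theta+\Theta'}$. If $\Theta\succeq0$, then $H_\Theta p(x)=\mathbb E\,p(x+G)$ with $G\sim\mathcal N(0,\Theta)$. On polynomials of degree at most $M$, the operator in the exponent lowers the degree and has norm at most $M^2\|\Theta\|_F$. Hence, on that space,
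$$\|H_\Theta-I\|\le M^2\|\Theta\|_F\,(1+M^2\|\Theta\|_F)^{M}. \tag{2.1}$$

## 3 Non-uniqueness of well-conditioned decompositions

A trigonometric polynomial of degree less than $q$ has the same average over every rotated copy of the $q$-th roots of unity. Evaluating polynomials of degree $D$ at such points gives sets of vectors with about $q/D$ equal moments. This example is ill-conditioned for large $D$, and its Kruskal rank is small for small $D$.

We keep $D$ constant and take many copies of the example, each on its own Riemann sphere. We then glue the spheres along the edges of an expander. The moment identities survive the gluing. Meanwhile a sphere with too many interpolation conditions can pass the excess to other spheres. Expansion spreads the excess in logarithmically many steps, and each step costs a constant factor.

### 3.1 The example and main theorem

**Theorem 3.1** (Well-conditioned moment matching). *There is an absolute constant $C_0\ge1$ with the following property. Let $L\ge2$ be even and let $q>D\ge7$ be integers. Put $n_0=2qL$. There are vectors $a_1,\dots,a_{n_0},b_1,\dots,b_{n_0}\in\mathbb R^{2DL+1}$, forming the columns of a matrix $U$ with $\|U\|\le1$, such that:*

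1. *$\operatorname{K-rank}_{\tau_0}(U)\ge(2D-12)L$ for $\tau_0=n_0^{C_0q}$;*
2. *$\operatorname{K-rank}_{\tau_1}(U)\ge2$ for some $\tau_1$ that depends only on $q$;*
3. *$\sum_i a_i=\sum_i b_i=0$;*
4. *$\sum_i a_i^{\otimes j}=\sum_i b_i^{\otimes j}$ if $jD<q$, and also if $j$ is odd and $jD<2q$.*

*Proof idea.* There are three steps. First we build the surface and obtain items 3 and 4 by summing a function over the sheets. Next we show that the surface inherits the spectral gap of the expander, so that Poisson's equation with bounded data has a solution of size $O(\log L)$. Finally we use such a solution as a weight in Hörmander's estimate. This gives interpolating functions of size $e^{O(q\log(qL))}$, which are the dual vectors needed for item 1. $\square$

The full proof is in Section 6.

### 3.2 Sharpness of the robust Kruskal bound

Given $\gamma\in(0,1)$ and $r$, we always choose
$$D=\lceil30/\gamma\rceil,\qquad L=2\Big\lceil\frac{r}{2(2D-12)}\Big\rceil. \tag{3.1}$$
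Then $(2D-12)L\ge r$. Since $2D/(2D-12)\le1+\gamma/4$, we also have $2DL+1\le(1+\gamma)r$ once $r$ is large in terms of $\gamma$.

**Corollary 3.2.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds for all large $r$. In some dimension $d\le(1+\gamma)r$ there is a tensor*
$$T=\sum_{i=1}^n a_i^{\otimes3}=\sum_{i=1}^n b_i^{\otimes3},\qquad n\le(3/2+\gamma)r,$$
*whose $2n$ components together have robust Kruskal rank at least $r$ with $\tau=r^{O(1/\gamma)}$. All components have length in $[c_\gamma,1]$, and $\|a_i-b_j\|\ge c_\gamma$ for all $i,j$.*

*Proof.* Apply Theorem 3.1 with (3.1) and $q=\lfloor3D/2\rfloor+1$, so that $3D<2q$. The bound on $n$ follows from $2q/(2D-12)\le3/2+10/(D-6)\le3/2+\gamma/2$. Take $c_\gamma=1/\tau_1$. $\square$

Polynomial growth of $\tau$ cannot be avoided in an example with $\|U\|\le1$. To see this, let $u_1,\dots,u_{2n}$ list the $a_i$ and the $-b_i$. Their leverage scores add up to at least $r$. So there are $j$ and $x$ with $\langle x,u_j\rangle=1$ and $\sum_i\langle x,u_i\rangle^2\le2n/r$. The numbers $v_i=\langle x,u_i\rangle^2$ satisfy $\sum_iv_iu_i=0$. The $r$ largest have Euclidean norm at least 1, and the others have norm at most $2n/r^{3/2}$. Hence $\tau\ge r^{3/2}/(2n)\ge\sqrt r/5$. We do not know whether the exponent must grow like $1/\gamma$.

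## 4 Identifiability in blind deconvolution

In this section $Z$ and $Z'$ are centered and finitely supported. The Kruskal rank of $Z$ is that of its matrix of atoms.

**Noise with vanishing third moment.** Assumption 4.1 of [CR22] is a quantitative form of affine independence of the atoms. It is used there to separate the weights from the lengths. This separation becomes impossible after a single affine dependence. A related dimension count for third cumulants appears in [AAR21].

**Proposition 4.1.** *Suppose $Z$ has Kruskal rank at least 2 and affinely dependent atoms. Then $Z+\eta\sim Z'+\eta'$ for some $Z'\not\sim Z$ with the same Kruskal rank and number of atoms, and some bounded $\eta,\eta'$ with zero first and third moments.*

*Proof.* Adding a small affine dependence to $w$ gives a probability vector $v\ne w$ with positive entries and $\sum_iv_i\mu_i=0$. Put $\lambda_i=c\sqrt{w_i/v_i}$, where $c>0$ is chosen so that $\sum_iw_i\lambda_i^{-3}=1$. Let $Z'$ equal $\lambda_i\mu_i$ with probability $w_i\lambda_i^{-3}$.

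Then $Z'$ is centered and has the same third moment as $Z$. Some $\lambda_i$ differs from 1 and no two atoms are parallel, so $Z'\not\sim Z$. Take independent copies $Z_1,Z_2$ of $Z$ and $Z_1'$ of $Z'$, and set $\eta=Z_1'-Z_2$ and $\eta'=Z_1-Z_2$. $\square$

**Centrally symmetric noise.** For this smaller class the number of atoms does not affect identifiability. The proof combines the symmetric factor criterion of [Hay82, HWH07] with Newton polytopes, as in [Gao01].

**Proposition 4.2.** *Suppose $Z$ and $Z'$ have Kruskal rank at least 4, $\eta\sim-\eta$, $\eta'\sim-\eta'$ and $Z+\eta\sim Z'+\eta'$. Then $Z\sim Z'$. This fails if 4 is replaced by 3.*

*Proof.* The characteristic functions of $\eta$ and $\eta'$ are even, and nonzero near 0. So those of $Z$ and $Z'$ satisfy $\phi_Z(t)\phi_{Z'}(-t)=\phi_Z(-t)\phi_{Z'}(t)$ near 0, and hence everywhere by analyticity.

The atoms generate a free abelian group of finite rank. Its real group ring is a Laurent polynomial ring and has unique factorization. Let $P=\sum_iw_ix^{\mu_i}$, define $Q$ from $Z'$ in the same way, and let $*$ negate all exponents. We have shown $PQ^*=P^*Q$.

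Suppose that $P$ and $P^*$ share a factor $G$ that is not a monomial. Then $G$ and $G^*$ both divide $P$. Let $\Pi\subset\mathbb R^d$ be the convex hull of the exponents of $G$. Both $\Pi$ and $-\Pi$ are Minkowski summands of $\operatorname{conv}\{\mu_i\}$. Take an edge of $\Pi$, with direction $e$, and a generic $u\in e^\perp$ among those that expose it. Then $u$ and $-u$ expose edges of $\operatorname{conv}\{\mu_i\}$ parallel to $e$. These edges are disjoint because the atoms are not collinear. Their four endpoints are linearly dependent, a contradiction.

So $P$ and $P^*$ are coprime, and $P$ divides $Q$. Likewise $Q$ divides $P$. Thus $Z'$ is a translate of $Z$ in law, and both are centered.

For the last claim, let $W$ be uniform on the vertices of a centered regular simplex in $\mathbb R^d$, $d\ge3$. Let $\xi_v$ be uniform on $\{v,-v\}$. For generic $v$ and $v'$, the independent sums $W+\xi_v$ and $W+\xi_{v'}$ have Kruskal rank 3 and different laws. Adding the noises $\xi_{v'}$ and $\xi_v$ makes the laws equal. $\square$

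Gaussian noise is centrally symmetric, so the lower bound of the next section applies to this problem as well.

## 5 Sample complexity of Gaussian mixture models

Let $\mathcal G=\mathcal G(d,n,r,\tau)$ be the set of models (1.1) in $\mathbb R^d$ in which $\eta\sim\mathcal N(0,\Sigma)$, $Z$ is centered with at most $n$ atoms, and
$$\|\mu_i\|\le1,\qquad w_i\ge1/\tau,\qquad\|\Sigma\|\le\tau,\qquad\operatorname{K-rank}_\tau([\mu_1,\mu_2,\dots])\ge r.$$
Two models are *$\varepsilon$-close* if they have the same number of components and, after relabeling, $\|\mu_i-\mu_i'\|$, $|w_i-w_i'|$ and $\|\Sigma-\Sigma'\|_F$ are all at most $\varepsilon$. For $n=d=r+1$, Theorem 5.1 of [CR22] finds an $\varepsilon$-close model from $(d\tau/\varepsilon)^{O(1)}$ samples.

**Theorem 5.1** (Sample complexity). *For every $\gamma\in(0,1)$ there are $C,c>0$ with the following property. Suppose*
$$r\ge C,\qquad\tau\ge r^C,\qquad(1+\gamma)r\le d\le\tau,\qquad4r\le n\le r^{2-\gamma},$$
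*and let $m$ be as in (1.2).*

1. *An estimator that, for every model in $\mathcal G$, returns a $\frac1{2\tau}$-close model with probability at least $2/3$ must use at least $\tau^{cm}$ samples.*
2. *For all $\varepsilon,\delta\in(0,1)$ there is an estimator that, for every model in $\mathcal G$, returns an $\varepsilon$-close model with probability at least $1-\delta$ from $\lceil\tau^{Cm}\varepsilon^{-C}\delta^{-1}\rceil$ samples.*

In this section, implied constants depend only on $\gamma$. We write $\Lambda$ for any factor of the form $\tau^{O(m)}$. Note that $n,d,m\le\tau$. We also set
$$\kappa=\lfloor r^{\gamma/8}\rfloor,\qquad\ell=\lceil17/\gamma\rceil.$$

Part 1 will follow from Theorem 3.1. For part 2 we first interpolate on the means with polynomials of degree $O(m)$. We then use positivity to separate the means from the covariance.

**Tensor powers.** Multiplying dual vectors needs degree about $n/r$. The next lemma needs only about $\log\tau/\log r$.

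**Lemma 5.2.** *Let $b_1,\dots,b_n$ lie in the unit ball, with $\operatorname{K-rank}_\tau([b_1,\dots,b_n])\ge s\ge2$. Let $t\ge2$ be an integer with $(s^2/2n)^{(t-1)/2}\ge2n\tau$. Then for all $c\in\mathbb R^n$,*
$$\Big\|\sum_ic_ib_i^{\otimes t}\Big\|_F\ge(n\tau)^{-2t}\|c\|_\infty.$$

*Proof.* Call the left side $E$, and assume $1=|c_1|\ge|c_2|\ge\cdots$. Let $y$ be the dual vector of $b_1$ for $J=[s]$. Pairing the tensor with $y^{\otimes t}$ gives $\tau^tE\ge1-n|c_s|\tau^t$. This finishes the proof unless
$$|c_s|\ge1/(2n\tau^t),$$
which we now assume.

Put $u_i=|c_i|^{1/(t-1)}b_i$, $G=\sum_iu_iu_i^\top$ and $\lambda=|c_s|^{2/(t-1)}/\tau^2$. The first $s$ terms show that $G$ has $s$ eigenvalues that are at least $\lambda$. With $R=(G+\lambda I)^{-1}$ we get $\sum_i\langle u_i,Ru_i\rangle=\operatorname{tr}(GR)\ge s/2$. Choose $j$ with $\langle u_j,Ru_j\rangle\ge s/(2n)$ and let $x=Ru_j/\langle u_j,Ru_j\rangle$. Then
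$$\langle x,u_j\rangle=1,\qquad\sum_i\langle x,u_i\rangle^2+\lambda\|x\|^2\le2n/s. \tag{5.1}$$

Let $v_i=c_i\langle x,b_i\rangle^{t-1}$, so that $|v_i|=|\langle x,u_i\rangle|^{t-1}$. By (5.1) we have $\|v\|_\infty\ge1$, and all but the $s$ largest entries of $v$ are at most $(2n/s^2)^{(t-1)/2}\le1/(2n\tau)$ in absolute value. The vector $\sum_iv_ib_i$ is the contraction of our tensor with $x^{\otimes(t-1)}$, so
$$E\,\|x\|^{t-1}\ge\Big\|\sum_iv_ib_i\Big\|\ge\frac1\tau-\frac1{2\tau}.$$
Again by (5.1), $\|x\|^{t-1}\le(n/\lambda)^{(t-1)/2}\le2n^{(t+1)/2}\tau^{2t-1}$. Therefore $E\ge(4n^{(t+1)/2}\tau^{2t})^{-1}\ge(n\tau)^{-2t}$. $\square$

**Interpolation modulo a subspace.** To deal with the unknown covariance we need interpolating polynomials that ignore a few given directions.

**Lemma 5.3.** *Let $\mu_1,\dots,\mu_{n'}$ be the means of a model in $\mathcal G$, and let $K$ be a subspace with $\dim K<2\kappa$. There is a set $I\subseteq[n']$ with $|I|>n'/2$, and there are polynomials $p_i$, $i\in I$, invariant under translation by $K$, such that*
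$$\deg p_i=O(m),\qquad\|p_i\|\le\Lambda,\qquad p_i(\mu_j)=\delta_{ij}\quad(i,j\in I).$$
*If $K=\{0\}$, we may take $I=[n']$.*

*Proof.* **Case $m=\log\tau/\log r$.** Let $\bar\mu_i$ be the projection of $\mu_i$ to $K^\perp$. Put $s=\lfloor r/(4\kappa)\rfloor$ and $\tau'=\tau\sqrt{2\kappa}$. Call a set of $s$ indices *bad* if it supports a unit vector $c$ with $\|\sum_ic_i\bar\mu_i\|<1/\tau'$.

There cannot be $2\kappa$ disjoint bad sets. Otherwise their vectors are orthonormal, and some unit vector $c$ in their span has $\sum_ic_i\mu_i\perp K$. This $c$ has at most $r/2$ nonzero entries and satisfies $\|\sum_ic_i\mu_i\|<\sqrt{2\kappa}/\tau'=1/\tau$, which is impossible.

Remove a maximal family of disjoint bad sets, and let $I$ be what remains. Fewer than $r/2\le n'/2$ indices are removed, and none if $K=\{0\}$. The vectors $\bar\mu_i$, $i\in I$, have robust Kruskal rank at least $s$ with threshold $\tau'$. For large $r$ we have $s^2/(2n)\ge r^{\gamma/2}$, so Lemma 5.2 applies with $t=O(m)$. Hence each $\bar\mu_i^{\otimes t}$, $i\in I$, is at distance at least $1/\Lambda$ from the span of the others. The dual basis in their span gives the $p_i$.

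**Case $m=n/r$.** Split $[n']$ into $\nu$ blocks of size at most $r/2$, with $2\le\nu\le4n'/r$. Let $J$ be a union of two blocks and let $y_i$, $i\in J$, be its dual vectors. Among the vectors $\operatorname{proj}_Ky_i$, choose a basis of their span that has maximum volume, indexed by $J_0\subseteq J$. By Cramer's rule, $\operatorname{proj}_Ky_i=\sum_{j\in J_0}\xi_{ij}\operatorname{proj}_Ky_j$ with $|\xi_{ij}|\le1$. The vectors
$$y_i^J=y_i-\sum_{j\in J_0}\xi_{ij}y_j,\qquad i\in J\setminus J_0,$$
lie in $K^\perp$, have norm at most $2\kappa\tau$, and are dual to the means indexed by $J\setminus J_0$.

Remove $J_0$ for every $J$, and let $I$ be what remains. At most $\kappa\nu^2\le16\kappa r^{-\gamma}n'<n'/2$ indices are removed, and none if $K=\{0\}$. Take $p_i(x)=\prod_{J\ni i}\langle y_i^J,x\rangle$, a product of $\nu-1$ factors. $\square$

**Separating the covariance.** We now show that $O(m)$ moments determine the model stably.

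**Lemma 5.4.** *There are $M=O(m)$ and $\Lambda_0=\tau^{O(m)}$ such that the following holds for all $\varepsilon\in(0,1)$. If two models in $\mathcal G$ satisfy*
$$\|\mathbb EX^{\otimes j}-\mathbb EX'^{\otimes j}\|_F\le\zeta:=\varepsilon^{2\ell}/\Lambda_0\qquad\text{for all }j\le M,$$
*then they are $\varepsilon$-close.*

*Proof.* Take $M=O(m)$ at least as large as the degree of every polynomial used below. For a symmetric matrix $\Psi$ with $\|\Psi\|\le\tau$, define
$$e(\Psi)=\sup\big\{|\mathbb E(H_\Psi p)(Z)-\mathbb Ep(Z')|:\deg p\le M,\ \|p\|\le1\big\}.$$
Let $\Theta=\Sigma-\Sigma'$. Apply the hypothesis to $H_{-\Sigma'}p$. Together with (2.1), this gives the first of the bounds
$$e(\Theta)\le\Lambda\zeta,\qquad e(\Psi)\le e(\Theta)+\Lambda\|\Psi-\Theta\|. \tag{5.2}$$
The second follows from (2.1) and $H_\Psi-H_\Theta=H_\Theta(H_{\Psi-\Theta}-I)$. Each step below may also be applied with the models exchanged, which replaces $\Theta$ by $-\Theta$.

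*Step 1: $\Theta$ is nearly of low rank.* Suppose $\Theta$ has $\kappa$ eigenvalues that are at least $\theta>0$, with eigenvectors spanning $W$. For large $r$ we have $\binom{\kappa+\ell-1}{\ell}>r^2\ge n$. So some homogeneous polynomial $p$ of degree $\ell$ in $\operatorname{proj}_Wx$, with $\|p\|=1$, vanishes at every atom of $Z'$.

On functions of $\operatorname{proj}_Wx$, the operator $H_\Theta$ averages over a Gaussian $G$ on $W$ with covariance at least $\theta I$. For every $x$, the degree-$\ell$ Hermite component of $p(x+G)$ has second moment at least $\ell!\,\theta^\ell$. Thus $H_\Theta(p^2)\ge\theta^\ell$ everywhere, and $\theta^\ell\le e(\Theta)$.

Exchanging the models handles the negative eigenvalues. Truncating the spectrum of $\Theta$ now gives a matrix $\Theta_0$ of rank less than $2\kappa$ with $\|\Theta-\Theta_0\|\le\Lambda\zeta^{1/\ell}$. By (5.2), $e(\Theta_0)\le\Lambda\zeta^{1/\ell}$.

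*Step 2: $\Theta$ is small.* Apply Lemma 5.3 to $Z$, with $K$ the range of $\Theta_0$. Suppose $u$ is a unit eigenvector of $\Theta_0$ with eigenvalue $-\theta<0$. For $\phi\in\mathbb R^I$ put
$$f=\sum_{i\in I}\phi_ip_i,\qquad p(x)=\sum_{i\in I}\phi_i\,p_i(x)\,\langle u,x-\mu_i\rangle.$$
Then $p(\mu_i)=0$ for all $i\in I$. Fewer than $|I|$ atoms remain, so we can choose a unit vector $\phi$ for which $p$ vanishes at all atoms of $Z$.

Along each translate of $K$, the polynomial $f$ is constant and $p$ is affine with slope $fu$. Therefore $H_{\Theta_0}(p^2)=p^2-\theta f^2$, and
$$\mathbb E\,H_{\Theta_0}(p^2)(Z)=-\theta\,\mathbb Ef(Z)^2\le-\theta/\tau.$$
Since $\mathbb Ep(Z')^2\ge0$, we get $\theta\le\tau\|p\|^2e(\Theta_0)\le\Lambda\zeta^{1/\ell}$. Exchanging the models bounds the positive eigenvalues. Hence $\|\Theta\|_F\le\Lambda\zeta^{1/\ell}$, and $e(0)\le\Lambda\zeta^{1/\ell}$ by (5.2).

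*Step 3: means and weights.* Apply Lemma 5.3 to $Z$ with $K=\{0\}$. If $\Lambda_0$ is large enough, the bound on $e(0)$ gives
$$\mathbb E\,p_i(Z')^2\ge\frac1{2\tau},\qquad\mathbb E\big[p_i(Z')^2\|Z'-\mu_i\|^2\big]\le\Lambda\zeta^{1/\ell}.$$
So some atom $\mu'_{\pi(i)}$ is within $\Lambda\zeta^{1/(2\ell)}$ of $\mu_i$. The $\mu_i$ are at least $1/\tau$ apart, so $\pi$ is injective. Exchanging the models shows that they have equally many atoms, so $\pi$ is a bijection.

Finally, $\mathbb Ep_i(Z')$ is within $\Lambda\zeta^{1/\ell}$ of $w_i$. Since $p_i$ is $\Lambda$-Lipschitz on the unit ball, it is also within $\Lambda\zeta^{1/(2\ell)}$ of $w'_{\pi(i)}$. No factor $\Lambda$ above depends on $\Lambda_0$, so a suitable $\Lambda_0=\tau^{O(m)}$ makes all errors at most $\varepsilon$. $\square$

*Proof of Theorem 5.1.* For part 1, choose $D$ and $L$ by (3.1), and let
$$j_0=\Big\lfloor\min\Big\{\frac n{4r},\ \frac{\log\tau}{4C_0D\log r}\Big\}\Big\rfloor,\qquad q=j_0D+1.$$
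If $C$ is large, then $j_0\ge1$ and $j_0\ge m/(8C_0D)$. Let $Z$ and $Z'$ be uniform on the $a_i$ and on the $b_i$ of Theorem 3.1, placed in $\mathbb R^d$. Take $\Sigma=\Sigma'=\tau I$. Since $q\le2j_0D$,
$$n_0=2qL\le4j_0r\le n,\qquad\tau_0\le r^{4C_0Dj_0}\le\tau.$$
So both models belong to $\mathcal G$. No model is $\frac1{2\tau}$-close to both, because $\|a_i-b_j\|\ge\sqrt2/\tau$ for all $i,j$.

Let $f$ and $f'$ be the densities of $X$ and $X'$ with respect to $\mathcal N(0,\tau I)$. In $L^2$ of that measure, the densities of $\mathcal N(a,\tau I)$ and $\mathcal N(b,\tau I)$ have inner product $e^{\langle a,b\rangle/\tau}$. Expanding the exponential and using item 4 of Theorem 3.1,
$$\|f-f'\|_{L^2}^2=\sum_{j>j_0}\frac{\|\mathbb EZ^{\otimes j}-\mathbb EZ'^{\otimes j}\|_F^2}{j!\,\tau^j}\le4\tau^{-(j_0+1)}.$$
The total variation distance between $N$ samples of $X$ and of $X'$ is therefore at most $N\tau^{-(j_0+1)/2}$. A successful estimator forces it to be at least $1/3$. Hence $N\ge\tau^{j_0/2}\ge\tau^{cm}$.

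For part 2, take $M$ and $\zeta$ from Lemma 5.4. Measure the distance between lists of moments of order at most $M$ by the largest Frobenius distance. Fix a finite subset of $\mathcal G$ whose moments form a $\zeta/3$-net for those of $\mathcal G$. Return the member of the net that is nearest to the empirical moments.

We have $\mathbb E\|X\|^{2j}\le\Lambda$ for $j\le M$. By Chebyshev's inequality, $\Lambda\zeta^{-2}\delta^{-1}$ samples put the empirical moments within $\zeta/3$ of the true ones with probability at least $1-\delta$. The moments of the output are then within $\zeta$ of the true ones, and Lemma 5.4 applies. $\square$

## 6 Proof of Theorem 3.1

The three steps of the proof idea occupy Sections 6.1–6.3, and Section 6.4 assembles them. Here $C$ denotes absolute constants.

### 6.1 The surface and the moment identities

Take three perfect matchings of $[L]$ as in Theorem A.1. For $j=1,2,3$ let
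$$I_j=[2j,\,2j+1]\cup\Big[\frac1{2j+1},\,\frac1{2j}\Big].$$
Cut $L$ copies of the Riemann sphere, the *sheets*, along these six segments. For each edge $\{i,i'\}$ of the $j$-th matching, glue sheets $i$ and $i'$ crosswise along $I_j$, joining the upper bank of each to the lower bank of the other.

The result is a compact connected Riemann surface $\mathcal R$ with a holomorphic map $z:\mathcal R\to\mathbb C\cup\{\infty\}$ of degree $L$. This map ramifies only over the set $B$ of twelve endpoints. Near a point over $b\in B$ we have $z-b=\xi^2$ in a local coordinate $\xi$. Over $1/2<|z|<2$ the surface consists of $L$ disjoint annuli.

The map $z\mapsto1/\bar z$ preserves each $I_j$ and the upper half-plane. Applied on every sheet, it defines an antiholomorphic involution $\iota$ of $\mathcal R$ that fixes every point with $|z|=1$.

Let $\mathcal L_j$ be the space of meromorphic functions on $\mathcal R$ whose poles lie over $0$ and $\infty$ and have order at most $j$. The divisor in question has degree $2jL$, so $\dim\mathcal L_j\le2jL+1$. The space is closed under $f\mapsto\overline{f\circ\iota}$.

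For $t=0,1,2,3$ let $P_t=\{p\in\mathcal R:z(p)^q=\mathrm i^{\,t}\}$, and let $P=P_0\cup P_1\cup P_2\cup P_3$. On each sheet, $P$ consists of the $4q$-th roots of unity. These are at least $1/q$ apart.

**Lemma 6.1.** *Let $f\in\mathcal L_j$ and $S_t=\sum_{p\in P_t}f(p)$. If $j<q$, then $S_0=S_1=S_2=S_3$. If $j<2q$, then $S_0+S_2=S_1+S_3$.*

*Proof.* The sum of $f$ over a fiber of $z$ is a rational function of $z$, with poles of order at most $j$ at $0$ and $\infty$ and no others. So it equals $\sum_{|k|\le j}c_kz^k$. For $j<2q$ this gives $S_t=q(c_0+c_q\mathrm i^{\,t}+c_{-q}\mathrm i^{-t})$. For $j<q$ the last two terms vanish. $\square$

### 6.2 Potential bounds

Let $d\lambda$ be the pullback of Lebesgue measure by $z$, and let
$$dA=\frac{d\lambda}{\pi(1+|z|^2)^2}.$$
This is a smooth form on $\mathcal R$, and each sheet has area 1. Gradients and Laplacians are taken in the coordinate $z$. By conformal invariance, $|\nabla\psi|^2d\lambda$ and $\Delta\psi\,d\lambda$ are smooth forms on all of $\mathcal R$ whenever $\psi$ is smooth.

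**Lemma 6.2** (Poincaré inequality). *There is an absolute constant $C_1$ such that every smooth real function $\psi$ on $\mathcal R$, with $dA$-average $\bar\psi$, satisfies*
$$\int(\psi-\bar\psi)^2dA\le C_1\int|\nabla\psi|^2d\lambda.$$

*Proof.* Let $\mathcal E_i$ be the integral of $|\nabla\psi|^2d\lambda$ over sheet $i$. Let $\Omega_i^\pm$ be the hemispheres $\pm\operatorname{Im}z>0$ of that sheet, and let $\psi_i^\pm$ be the averages of $\psi$ on them. The Poincaré inequality on a hemisphere gives
$$\int_{\Omega_i^\pm}(\psi-\psi_i^\pm)^2dA\le C\mathcal E_i.$$

Suppose $i'=i$, or $i'$ is the neighbor of $i$ in the $j$-th matching. There is a disc of radius $1/4$ in $\mathcal R$ with one half in $\Omega_i^+$ and the other in $\Omega_{i'}^-$. Its center lies over $1$ in the first case and over $2j+1/2$ in the second. By the Poincaré inequalities on the disc and on the hemispheres, the average of $\psi$ on either half is within $C(\mathcal E_i+\mathcal E_{i'})^{1/2}$ of both its average on the disc and its average on the corresponding hemisphere. Hence
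$$(\psi_i^+-\psi_{i'}^-)^2\le C(\mathcal E_i+\mathcal E_{i'}).$$

It follows that the sum of $(\psi_i^+-\psi_{i'}^+)^2$ over all edges is at most $C\sum_i\mathcal E_i$. The spectral gap of the graph gives a number $a$ with $\sum_i(\psi_i^+-a)^2\le C\sum_i\mathcal E_i$. Combining these bounds, $\int(\psi-a)^2dA\le C\sum_i\mathcal E_i$. The left side is smallest for $a=\bar\psi$. $\square$

Let $\mathcal A$ be the part of $\mathcal R$ where $3/4\le|z|\le5/4$.

**Lemma 6.3** (Logarithmic potentials). *Let $F$ be a smooth real function on $\mathcal R$ with $\int F\,dA=0$ and $|F|\le K$, where $K>0$. There is a smooth $h$ with $\Delta h\,d\lambda=F\,dA$ and $|h|\le CK\log L$ on $\mathcal A$.*

*Proof.* On a compact connected Riemann surface, Poisson's equation has a smooth solution whenever the right side is smooth with integral zero. Add a constant so that both $\{h\le0\}$ and $\{h\ge0\}$ have area at least $L/2$.

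Let $\beta=\pm1/(4C_1K)$ and $\psi=e^{\beta h}$. Integration by parts gives
$$\int|\nabla\psi|^2d\lambda=-\frac\beta2\int e^{2\beta h}F\,dA\le\frac1{8C_1}\int\psi^2dA.$$
By Lemma 6.2, $\int(\psi-\bar\psi)^2dA\le\frac18\int\psi^2dA$. Equivalently, $\int(\psi-\bar\psi)^2dA\le L\bar\psi^2/7$.

Since $\psi\le1$ on a set of area at least $L/2$, we have $\frac12\max\{\bar\psi-1,0\}^2\le\bar\psi^2/7$. This forces $\bar\psi\le3$, and so
$$\int e^{2\beta h}dA\le\tfrac87L\bar\psi^2\le11L.$$

Let $x\in\mathcal A$, and let $h_x$ be the $d\lambda$-average of $h$ on the disc of radius $1/8$ around $x$. On this disc $|\Delta h|\le K$, so $|h(x)-h_x|\le CK$. Also $d\lambda\le C\,dA$ there, so Jensen's inequality gives $2\beta h_x\le\log(CL)$. Using both signs of $\beta$ proves the bound. $\square$

### 6.3 Interpolation

Let $V$ be the space of real vectors in $\mathbb R^P$ that are restrictions of functions in $\mathcal L_D$. Then $\dim_{\mathbb R}V\le2DL+1$. Put $s=2D-12$, so that $2\le s\le2q$.

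**Lemma 6.4.** *Let $S\subseteq P$ have $sL$ points, and let $p_0\in S$. There is $f\in V$ with $f(p_0)=1$, $f=0$ on $S\setminus\{p_0\}$, and $\|f\|\le(qL)^{Cq}$. If $S$ is a union of $s$ fibers of $z$, then $f$ can be chosen with $\|f\|$ bounded in terms of $q$ alone.*

*Proof.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/8]$ and 0 on $[1/4,\infty)$. For $p\in P$ let $\rho_p=|z-z(p)|$ on the sheet of $p$. Functions defined from $\rho_p$ are extended by zero to the other sheets.

*The weight.* Let $g_p=\chi(\rho_p)\log\rho_p^2$, so that $g_p\le0$. As distributions,
$$\Delta g_p\,d\lambda=4\pi\delta_p-4\pi F_p\,dA,$$
where $F_p$ is smooth and supported on the sheet of $p$, with $|F_p|\le C$ and $\int F_p\,dA=1$. A sheet contains $4q$ points of $P$. So the function $F=4\pi(\sum_{p\in S}F_p-s)$ satisfies $|F|\le Cq$, and $\int F\,dA=0$ because $|S|=sL$.

Take $h$ from Lemma 6.3. Then
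$$h_{\max}:=\max_{\mathcal A}|h|\le Cq\log L.$$
If $S$ is a union of fibers, then $F$ is the pullback of a function on the sphere. In that case we take $h$ to be the pullback of a solution on the sphere. For given $q$ there are only finitely many such functions, so $h_{\max}$ is then bounded in terms of $q$.

Let $Y$ be $\mathcal R$ with the points over $B\cup\{\infty\}$ removed. On $Y$ define
$$\varphi=\sum_{p\in S}g_p+h+s\log(1+|z|^2).$$
Since $\Delta\log(1+|z|^2)\,d\lambda=4\pi\,dA$, we have $\Delta\varphi\,d\lambda=4\pi\sum_{p\in S}\delta_p$. Thus $\varphi$ is subharmonic.

*Correcting a bump function.* Let $\theta=\chi(q\rho_{p_0})$ and $\alpha=\partial\theta/\partial\bar z$. Then $\int|\alpha|^2d\lambda\le C$. The support of $\alpha$ lies in $\mathcal A$ and avoids the open discs of radius $1/(8q)$ around the points of $P$. So $\varphi\ge-8q\log(8q)-h_{\max}$ on it. Theorem A.2 gives $u$ with $\partial u/\partial\bar z=\alpha$ and
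$$\int_Y|u|^2e^{-\varphi}dA\le q^{Cq}e^{h_{\max}}. \tag{6.1}$$

The function $f_0=\theta-u$ is holomorphic on $Y$, and $u$ is holomorphic on the small discs just mentioned. Near $p\in S$ the weight $e^{-\varphi}$ is comparable to $\rho_p^{-2}$, which is not integrable. So (6.1) forces $u(p)=0$. Hence $f_0(p_0)=1$ and $f_0=0$ on $S\setminus\{p_0\}$.

On $\mathcal A$ we have $\varphi\le h_{\max}+s\log3$. The small discs are disjoint, so the mean value inequality and (6.1) give
$$\sum_{p\in P}|u(p)|^2\le Cq^2\int_{\mathcal A}|u|^2dA\le q^{Cq}e^{2h_{\max}}. \tag{6.2}$$

*The poles.* Near the removed points $f_0=-u$, so (6.1) restricts its Laurent series.

- Over $b\in B$, the measure $e^{-\varphi}dA$ is comparable to $|\xi|^2$ times Lebesgue measure in $\xi$. So $f_0$ has at most a simple pole.
- Over $\infty$, it is comparable to $|z|^{-2s-4}d\lambda$. So $f_0$ has a pole of order at most $s$.

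Since $s+12-D=D$, it follows that
$$f_1=f_0\,z^{-D}\prod_{b\in B}(z-b)\in\mathcal L_D.$$
Where $|z|=1$, the factor multiplying $f_0$ has modulus between two absolute positive constants. Put $f_2=f_1/f_1(p_0)$, and let $f$ be the restriction of $(f_2+\overline{f_2\circ\iota})/2$ to $P$. Since $\iota$ fixes $P$, the vector $f$ is the real part of $f_2$ on $P$. It lies in $V$ and has the required values. By (6.2), $\|f\|\le q^{Cq}e^{h_{\max}}$. $\square$

### 6.4 Assembling the example

*Proof of Theorem 3.1.* Form a matrix with $2DL+1$ rows and with columns indexed by $P$. Its rows are an orthonormal basis of $V$, followed by zero rows. Call its columns $u_p$. The matrix has spectral norm at most 1, and $\|\sum_pc_pu_p\|=\|\operatorname{proj}_Vc\|$ for all $c\in\mathbb R^P$. Define
$$\{a_i\}=\{u_p:p\in P_0\}\cup\{-u_p:p\in P_1\},\qquad\{b_i\}=\{u_p:p\in P_3\}\cup\{-u_p:p\in P_2\}.$$
Each list has $2qL$ vectors. The signs do not affect singular values.

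Let $c$ be supported on a set $S$ of $sL$ points, and let $p_0\in S$ maximize $|c_p|$. With $f$ from Lemma 6.4,
$$\|\operatorname{proj}_Vc\|\ge\frac{|\langle f,c\rangle|}{\|f\|}=\frac{\|c\|_\infty}{\|f\|}\ge\frac{\|c\|}{\sqrt{sL}\,(qL)^{Cq}}.$$
This proves item 1. If $c$ is supported on two points, take for $S$ a union of $s$ fibers that contains them. The second part of Lemma 6.4 and $\|c\|_\infty\ge\|c\|/\sqrt2$ then give item 2.

Each entry of $u_p^{\otimes j}$, as a function of $p$, is the restriction of a function in $\mathcal L_{jD}$. Put $T_t=\sum_{p\in P_t}u_p^{\otimes j}$. Then
$$\sum_ia_i^{\otimes j}=T_0+(-1)^jT_1,\qquad\sum_ib_i^{\otimes j}=T_3+(-1)^jT_2.$$
If $jD<q$, Lemma 6.1 shows that all $T_t$ are equal, so the two sums agree. For $j=1$ both vanish, which is item 3. If $j$ is odd and $jD<2q$, the lemma gives $T_0-T_1=T_3-T_2$. This proves item 4. $\square$

## A Technical tools

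**Theorem A.1** ([MSS18]). *For every even $L$ there is a bipartite multigraph on $[L]$ that is a union of three perfect matchings and whose second largest adjacency eigenvalue is at most $2\sqrt2$.*

**Theorem A.2** (Hörmander's estimate). *Let $Y$ be a connected noncompact Riemann surface and let $z:Y\to\mathbb C$ be holomorphic without critical points. Let $\varphi\not\equiv-\infty$ be subharmonic on $Y$. Let $\alpha$ be smooth and compactly supported, with $\int_Y|\alpha|^2e^{-\varphi}d\lambda<\infty$. Then there is $u$ with $\partial u/\partial\bar z=\alpha$ and*
$$\int_Y\frac{|u|^2e^{-\varphi}}{(1+|z|^2)^2}\,d\lambda\le C\int_Y|\alpha|^2e^{-\varphi}d\lambda,$$
*where $C$ is an absolute constant.*

For $Y\subseteq\mathbb C$ this is [Hör90, Theorem 4.4.2]. In general $Y$ is Stein, and the statement is a case of the $L^2$ estimate for singular weights on weakly pseudoconvex Kähler manifolds [Dem12, Corollary 5.3]. Use the Kähler form $\omega=\mathrm i\partial\bar\partial\log(1+|z|^2)$ and the trivial line bundle with weight $\varphi+2\log(1+|z|^2)$, whose curvature is at least $2\omega$. Apply the estimate to the form $\alpha\,d\bar z\wedge dz$.
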